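# Exact Penalization by Normalization for Variational Inequalities on the Solution Set of Monotone Ky Fan Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider variational inequalities on the solution set of a monotone Ky Fan inequality in a real Hilbert space. The bifunction consists of a convex term and a term whose diagonal gradient is Lipschitz continuous on bounded sets. We show that the weight of the upper level need not tend to zero: once the lower-level residual is normalized, every sufficiently small constant weight is exact. This requires no paramonotonicity, no error bound, and no knowledge of the lower-level Lipschitz constant. For a Lipschitz continuous, strongly monotone upper level, the iterates converge strongly. With harmonic steps, the best of ten consecutive residuals then has the optimal order $O(1/k)$. For a Lipschitz continuous, merely monotone upper level on a bounded set, we obtain $O(1/\sqrt k)$ upper bounds at both levels.

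**Keywords** Variational inequalities · Ky Fan inequalities · Exact penalization · Normalized steps · Strong convergence

**Mathematics Subject Classification (2020)** 65K15 · 47J25 · 90C33

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. For a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, the *Ky Fan inequality* $KF(f,C)$ asks for a point $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. We write $S$ for its solution set. A mapping $F:C\to\mathcal H$ selects among these solutions through Problem $VIKF(F,f,C)$:

$$\text{Find } x^*\in S\ \text{ such that }\ \langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in S.$$

The choice $f(x,y)=\langle G(x),y-x\rangle$ gives lexicographic variational inequalities, and $F(x)=x$ gives the minimum-norm problem on $S$.

The usual methods combine a lower-level step with a step along $-F$ whose relative weight tends to zero according to a schedule [2, 12, 15, 21]. A fixed weight $\varepsilon$ leads instead to a solution for $G+\varepsilon F$. This is exact only under a qualification condition, such as the existence of a Lagrange multiplier [5, 6]. Accordingly, Samadi and Yousefian [16] use a constant weight when the lower level is weakly sharp.

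For monotone Lipschitz data and weights of order $k^{-\delta}$, $0<\delta<1$, the method of [16] gives averaged gap bounds $O(k^{-\delta})$ at the lower level and $O(k^{\delta-1})$ at the upper level. Recently, Boţ et al. [4] obtained the order $k^{-\delta}$ for the lower-level residual of the last iterate, and $\sqrt{\ln k}/k$ when $\delta=1$. They assume a summability condition on the Fitzpatrick function of the lower level, and their step size depends on its Lipschitz constant.

Anh, Anh and Kuno [1, Algorithm 2] proposed an iteration in $\mathbb R^n$ in which both levels have the same step size:

$$\gamma_k=\max\{\lambda_k,\|G(x^k)\|\},\quad y^k=\Pr\nolimits_C\Big(x^k-\frac{\beta_k}{\gamma_k}G(x^k)\Big),\quad x^{k+1}=\Pr\nolimits_C\big(y^k-\beta_k\mu F(y^k)\big).\tag{1.1}$$

The scaling by $\gamma_k$ is that of Santos and Scheimberg [17]. Convergence to $x^*$ is asserted in [1] under a paramonotonicity assumption when $\inf_k\lambda_k>0$. That assertion is not correct (Example 4.1), but it raises a natural question. *Can a constant weight be exact without any qualification condition on the lower level?*

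We answer this question affirmatively under the following assumptions.

$(A_1)$ $f(x,y)=f_0(x,y)+\varphi(y)-\varphi(x)$, where $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. The function $f_0(x,\cdot)$ is convex and has a gradient $G(x)$ at $x$, meaning that its directional derivative at $x$ towards each $y\in C$ is $\langle G(x),y-x\rangle$;

$(A_2)$ $G$ is monotone, as it is whenever $f$ is monotone, and $G$ is Lipschitz continuous on bounded subsets of $C$;

$(A_3)$ $S\neq\emptyset$;

$(A_4)$ $F$ is $\ell$-Lipschitz continuous and monotone with modulus $m$, where $0\le m\le\ell$.

Our Algorithm 1 moves against $\mu F$ plus a lower-level residual scaled to almost unit length, with $\mu$ small and constant. Multiplying $f$ by a positive number does not change its iterates. We prove three results.

- If $m>0$, the iterates converge strongly to $x^*$. With harmonic steps, the best of ten consecutive residuals is $O(1/k)$ (Theorem 3.1). For deterministic first-order methods in high dimension, this order is optimal even without an upper level [14, 22].
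- If $F$ is merely monotone and $C$ is bounded, we obtain the exponents of [4, 16] for $\delta=1/2$ (Theorem 3.2). We need neither the summability condition of [4] nor the Lipschitz constant of $G$. Our upper-level bound is one-sided, whereas the condition in [4] yields a two-sided bound.
- If $C=\mathcal H$, $\varphi=0$ and $m>0$, then (1.1) itself converges strongly for small $\mu$, once $\inf_k\lambda_k>0$ is replaced by $\lambda_k\to0$. For $F(x)=x$, it converges to $x^*$ if and only if $\mu\|x^*\|\le1$ (Theorem 3.3).

A formal computation for smooth unconstrained data explains the method. Suppose $\mu\|F\|<1$. Choose $\gamma>0$ so that $u=\mu F+G/\gamma$ is a unit vector, and follow the flow $\dot x=-u$. Differentiating $\|G+\gamma\mu F\|=\gamma$ gives

$$(1-\mu\langle F,u\rangle)\,\dot\gamma=-\langle G'u,u\rangle-\gamma\mu\langle F'u,u\rangle\le-\mu m\gamma .$$

Thus $\gamma$, which is comparable to $\|G\|$, decays at a rate independent of the lower level. It plays the role of a regularization parameter, but it is read off the current residual and is not scheduled.

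Several earlier ideas are close to ours. For $F(x)=x$, $C=\mathcal H$ and $\lambda_k=0$, iteration (1.1) is essentially the Frank–Wolfe method on a ball. The decay of its gap function for monotone problems is known [9–11], and the merit function in Theorem 3.3 extends that gap function. Residual-dependent weights appear in [7] for minimization, where the lower objective serves as a merit function, and in [18] for anchored monotone dynamics. Proximal steps of prescribed length appear in [8]. The extrapolation and the residual in Algorithm 1 follow Malitsky [13] and Tseng [19]. The order $1/k$ is attained with scheduled weights in [15, 22]. To our knowledge, the exactness of a constant weight for two general monotone levels is new.

Section 2 presents Algorithm 1 and the tools we need. Section 3 contains the theorems and their proofs. Section 4 shows by examples why (1.1) has to be modified.

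## 2 Preliminaries

We denote the metric projection onto $C$ by $\Pr_C$. It is nonexpansive and fixes every point of $C$.

**Definition 2.1** A mapping $T:C\to\mathcal H$ is *monotone with modulus* $m\ge0$ if

$$\langle T(x)-T(y),x-y\rangle\ge m\|x-y\|^2\quad\forall x,y\in C.$$

It is *monotone* if this holds with $m=0$, and *strongly monotone* if it holds with some $m>0$. The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$.

Extend $\varphi$ by $+\infty$ outside $C$ and put $A=G+\partial\varphi$. This operator is monotone. By convexity,

$$f(y,x)\ge\langle G(y),x-y\rangle+\varphi(x)-\varphi(y)\ge-\|a\|\,\|x-y\|\quad\forall a\in A(y),\ x\in C.$$

We therefore call $a\in A(y)$ a *residual* at $y$. In particular, every zero of $A$ lies in $S$. Conversely, if $y\in S$, dividing $f(y,y+t(x-y))\ge0$ by $t$ and letting $t\downarrow0$ gives $0\in A(y)$. Hence $S=A^{-1}(0)$. Monotonicity of $G$ also gives

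$$\langle G(x),y-x\rangle+\varphi(y)-\varphi(x)\le\langle a,y-x\rangle\quad\forall a\in A(y),\ x\in C.\tag{2.1}$$

**Algorithm 1** (Constant-weight method for $VIKF(F,f,C)$)

**Step 0** Take $x^0\in C$, a weight $\mu>0$ and step lengths $\beta_k>0$. Set $u^{-1}=0$ and $k=0$.

**Step 1** Put

$$c^k=\mu F(x^k),\qquad w^k=x^k-\beta_kc^k,\qquad z^k=\Pr\nolimits_C(x^k-\beta_ku^{k-1}).$$

Find $t_k\ge0$ and $y^k\in C$ such that

$$\begin{cases}y^k\in\operatorname{argmin}\Big\{\langle G(z^k),y\rangle+\varphi(y)+\dfrac{t_k}{2\beta_k}\|y-w^k\|^2:\ y\in C\Big\},\\[2mm] \|y^k-x^k\|\le\beta_k,\ \text{ with equality if } t_k>0.\end{cases}\tag{2.2}$$

**Step 2** Put

$$a^k=\frac{t_k}{\beta_k}(w^k-y^k)+G(y^k)-G(z^k).$$

If $a^k\ne0$, let $\gamma_k>0$ be the number for which $u^k=c^k+a^k/\gamma_k$ has norm $1$. If $a^k=0$, let $\gamma_k=0$ and $u^k=c^k$.

**Step 3** Set $x^{k+1}=\Pr_C(x^k-\beta_ku^k)$, increase $k$ by one, and return to Step 1.

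When $\|c^k\|<1$ and $a^k\neq0$, the number $\gamma_k$ is the unique positive root of

$$(1-\|c^k\|^2)\gamma^2-2\langle c^k,a^k\rangle\gamma-\|a^k\|^2=0.$$

Whether or not $a^k$ vanishes, we have

$$a^k=\gamma_k(u^k-c^k),\qquad(1-\|c^k\|)\gamma_k\le\|a^k\|\le(1+\|c^k\|)\gamma_k.\tag{2.3}$$

Each iteration evaluates $G$ twice and $F$ once. Problem (2.2) is a proximal step with one scalar unknown. We assume that it is solved exactly, which needs no further values of $G$ or $F$. For $C=\mathcal H$ and $\varphi=0$, the number $t_k$ is given by the same quadratic equation with $G(z^k)$ in place of $a^k$.

**Lemma 2.2** *Assume $(A_1)$. If $\|c^k\|<1$, then (2.2) has a solution, and every solution gives $a^k\in A(y^k)$.*

*Proof* Let $\psi=\langle G(z^k),\cdot\rangle+\varphi$, and let $y(t)$ be the minimizer in (2.2) for the parameter $t>0$. By standard properties of resolvents [3, Chap. 23], $y(t)$ is continuous and tends to $\Pr_C(w^k)$ as $t\to\infty$. Moreover, $\|\Pr_C(w^k)-x^k\|<\beta_k$.

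So either $\|y(t)-x^k\|=\beta_k$ for some $t>0$, or $\|y(t)-x^k\|<\beta_k$ for all $t>0$. In the second case, the inequality

$$\psi(y(t))\le\psi(x)+\frac{t}{2\beta_k}\|x-w^k\|^2\quad\forall x\in C$$

shows that a weak cluster point of $y(t)$ as $t\downarrow0$ solves (2.2) with $t_k=0$.

Finally, the optimality condition reads $t_k(w^k-y^k)/\beta_k\in G(z^k)+\partial\varphi(y^k)$, which is $a^k\in A(y^k)$. $\square$

**Lemma 2.3** (Minty's lemma) *Let $K$ be convex, let $T:K\to\mathcal H$ be monotone and continuous, and let $\psi:K\to\mathbb R$ be convex. A point $y\in K$ satisfies $\langle T(y),y-x\rangle+\psi(y)-\psi(x)\le0$ for all $x\in K$ if and only if it satisfies $\langle T(x),y-x\rangle+\psi(y)-\psi(x)\le0$ for all $x\in K$.*

It follows that $S$ is closed and convex. Hence $VIKF(F,f,C)$ has a unique solution $x^*$ when $m>0$.

**Lemma 2.4** (See [20]) *Let $\xi_k\ge0$ satisfy $\xi_{k+1}\le(1-\alpha_k)\xi_k+\alpha_k\delta_k$, where $\alpha_k\in[0,1]$, $\sum_k\alpha_k=\infty$ and $\limsup_k\delta_k\le0$. Then $\xi_k\to0$.*

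## 3 Convergence Results

For Algorithm 1, put

$$R_k=\min\{\|a^i\|:\ k\le i\le k+9\},$$

and let $\hat y^k$ be a point $y^i$ at which this minimum is attained. When $m>0$, we write $\kappa=\ell/m$ and use the smallness condition

$$\mu\big(2\kappa\|F(x^*)\|+\ell\|x^0-x^*\|\big)\le\frac\sigma2,\qquad\mu\sup_k\beta_k\le\frac{\sigma^2m}{16\ell^2}.\tag{3.1}$$

For a given $\sigma>0$ and bounded steps, it holds for all small $\mu$. It involves the lower level only through the location of $x^*$. We have not tried to optimize the numerical constants.

**Theorem 3.1** *Assume $(A_1)$–$(A_4)$ with $m>0$. Let (3.1) hold with $\sigma=1/100$, and let*

$$0.99\beta_k\le\beta_{k+1}\le\beta_k,\qquad\beta_k\to0,\qquad\sum_{k=0}^\infty\beta_k=\infty.$$

*Then Algorithm 1 is well defined, and the following statements hold.*

(i) *The sequences $\{x^k\}$ and $\{y^k\}$ converge strongly to $x^*$, and $R_k\to0$.*

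(ii) *If $\beta_k=2/(\mu m(k+k_0))$ with $k_0\ge2(400\kappa)^2$, then*

$$R_k\le\frac{3k_0\|a^0\|}{k+k_0}+2\cdot10^5L\beta_k\quad\forall k\ge0,\tag{3.2}$$

*where $L>0$ is a Lipschitz constant of $G$ on the bounded set of all points $y^k,z^k$. In particular, $R_k=O(1/k)$.*

(iii) *Suppose in addition to (ii) that, for some $q\in(0,1]$, every bounded set has a constant $M$ with $\operatorname{dist}(y,S)\le M\|a\|^q$ for all $y$ in that set and all $a\in A(y)$. Then $\|x^k-x^*\|^2=O(k^{-q})$.*

**Theorem 3.2** *Assume $(A_1)$–$(A_4)$, where $m=0$ is allowed, and let $C$ have diameter at most $D\in(0,\infty)$. Choose*

$$\mu\sup_{x\in C}\|F(x)\|\le\frac1{100},\qquad\mu\ell D\le\frac1{10},\qquad\beta_k=\frac{2D}{\sqrt{k+100}}.$$

*Then Algorithm 1 is well defined and (3.2) holds with $k_0=100$, so that $R_k=O(1/\sqrt k)$. The averages $\bar y^N=\frac1N\sum_{k<N}\hat y^k$ satisfy*

$$\sup_{x\in C}\big\{\langle G(x),\bar y^N-x\rangle+\varphi(\bar y^N)-\varphi(x)\big\}=O\Big(\frac1{\sqrt N}\Big),\qquad\sup_{x\in S}\langle F(x),\bar y^N-x\rangle\le\frac{11D}{\mu\sqrt N}.\tag{3.3}$$

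*Every weak cluster point of $\{\bar y^N\}$ solves $VIKF(F,f,C)$.*

We prove the two theorems together, in five claims. In both of them $0.99\beta_k\le\beta_{k+1}\le\beta_k$.

**Claim 1** The algorithm is well defined, $\{x^k\}$ is bounded, $\|c^k\|\le0.01$ for all $k$, and

$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2-2\mu\beta_k\langle F(x^k),x^k-x\rangle+4\beta_k^2\quad\forall x\in S.\tag{3.4}$$

*Proof* Suppose that $\|c^k\|\le0.01$. Then iteration $k$ is defined by Lemma 2.2. For $x\in S$, monotonicity of $A$ gives $\langle a^k,y^k-x\rangle\ge0$. The vector $u^k-c^k$ is a nonnegative multiple of $a^k$ and has norm at most $1.01$. Since $\|x^k-y^k\|\le\beta_k$, we get

$$\langle u^k-c^k,x^k-x\rangle\ge-1.01\beta_k.$$

Expanding $\|x^k-\beta_ku^k-x\|^2$ now proves (3.4) for this $k$. This settles the claim for Theorem 3.2.

For Theorem 3.1, put $d_k=\|x^k-x^*\|$, $\bar\beta=\sup_k\beta_k$ and

$$\rho=d_0+\frac{\|F(x^*)\|}{m}+2\sqrt{\frac{\bar\beta}{\mu m}}.$$

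We show by induction that $d_k\le\rho$. If this holds for $k$, then (3.1) gives $\|c^k\|\le\mu\|F(x^*)\|+\mu\ell\rho\le\sigma$, so (3.4) applies. Strong monotonicity yields

$$\langle F(x),x-x^*\rangle\ge m\|x-x^*\|^2+\langle F(x^*),x-x^*\rangle\ge\frac m2\|x-x^*\|^2-\frac{\|F(x^*)\|^2}{2m}.\tag{3.5}$$

As $\mu m\beta_k<1$, we conclude that

$$d_{k+1}^2\le(1-\mu m\beta_k)d_k^2+\mu m\beta_k\Big(\frac{\|F(x^*)\|^2}{m^2}+\frac{4\bar\beta}{\mu m}\Big)\le\rho^2.\tag{3.6}$$

This completes the induction. $\square$

The points $y^k$ and $z^k$ lie within $\beta_0$ of $x^k$, so the constant $L$ exists. Introduce

$$v^k=\frac{x^k-y^k}{\beta_k},\qquad p^k=\frac{x^k-x^{k+1}}{\beta_k},\qquad r_k=\|u^k-v^k\|,\qquad s_k=\|u^k-u^{k-1}\|.$$

The vectors $u^k,v^k,p^k$ have norm at most $1$. Since $y^k=\Pr_C(x^k-\beta_kv^k)$, we have

$$\|y^k-z^k\|\le\beta_k\|v^k-u^{k-1}\|,\qquad\|y^k-x^{k+1}\|\le\beta_kr_k,\qquad\|p^k-u^k\|\le2r_k.\tag{3.7}$$

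Call the index $k$ *regular* if $\gamma_k>600L\beta_k$.

**Claim 2** If $k$ is regular, then $\|u^k\|=\|v^k\|=1$ and $r_k\le0.01\min\{1,s_k\}$.

*Proof* Put $e=G(y^k)-G(z^k)$. Then

$$a^k=\gamma_k(u^k-c^k)=t_k(v^k-c^k)+e.$$

By (2.3) and (3.7), $\|a^k\|>2L\beta_k\ge\|e\|$. Thus $a^k\ne0$ and $t_k>0$, so both $u^k$ and $v^k$ are unit vectors. Consequently

$$|\gamma_k-t_k|\le\|\gamma_ku^k-t_kv^k\|\le\|e\|+0.01|\gamma_k-t_k|.$$

The identity $\gamma_k(u^k-v^k)=e-(\gamma_k-t_k)(v^k-c^k)$ now gives $\gamma_kr_k\le3\|e\|$. Hence

$$r_k\le\frac{3L\beta_k}{\gamma_k}\|v^k-u^{k-1}\|\le\frac1{200}\min\{2,\ r_k+s_k\},$$

and the claim follows. $\square$

Put $\eta_k=\mu m\beta_k/2$ for Theorem 3.1, and $\eta_k=\beta_k^2/(4D^2)$ for Theorem 3.2.

**Claim 3** If all indices from $i$ to $k$ are regular, then

$$\gamma_k\le2\gamma_i\exp\Big(-\sum_{j=i}^{k-1}\eta_j\Big).$$

*Proof* Fix $j$ with $i<j\le k$, and put

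$$g=\frac{y^{j-1}-y^j}{\beta_j}=v^j+\frac{y^{j-1}-x^j}{\beta_j}.$$

By (3.7) and Claim 2,

$$\|g-u^j\|\le r_j+2r_{j-1}\le\min\{0.03,\ 0.01s_j+0.02s_{j-1}\}.\tag{3.8}$$

Monotonicity of $A$ gives $\langle a^j,g\rangle\le\langle a^{j-1},g\rangle$. By (2.3), this reads

$$\gamma_jP\le\gamma_{j-1}(P+Q),\tag{3.9}$$

where

$$P=\langle u^j-c^j,g\rangle,\qquad Q=\langle u^{j-1}-u^j,g\rangle-\langle c^{j-1}-c^j,g\rangle.$$

From (3.8) and $\|c^j\|\le0.01$ we get $0.95\le P\le1.05$. Since $u^{j-1}$ and $u^j$ are unit vectors,

$$\langle u^{j-1}-u^j,g\rangle\le-\tfrac12s_j^2+s_j\|g-u^j\|\le-0.48s_j^2+0.01s_{j-1}^2.$$

To estimate the other term of $Q$, put $\delta=\mu\ell\beta_{j-1}$, so that $\|c^{j-1}-c^j\|\le\delta$. By (3.7), (3.8) and Claim 2,

$$\|p^{j-1}\|\ge0.98,\qquad\|g-p^{j-1}\|\le1.01s_j+0.04s_{j-1}.$$

Assumption $(A_4)$ and Young's inequality then yield

$$\begin{aligned}-\langle c^{j-1}-c^j,g\rangle&\le-\mu m\beta_{j-1}\|p^{j-1}\|^2+\delta(1.01s_j+0.04s_{j-1})\\&\le-0.96\mu m\beta_{j-1}+0.13s_j^2+0.01s_{j-1}^2+2.01\delta^2.\end{aligned}$$

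Inserting these bounds into (3.9), we obtain

$$\ln\frac{\gamma_j}{\gamma_{j-1}}\le\frac QP\le-\frac{s_j^2}3+\frac{s_{j-1}^2}{30}+2.2\mu^2\ell^2\beta_{j-1}^2-0.9\mu m\beta_{j-1}.$$

Summing over $j$ and using $s_i\le2$ gives

$$\ln\frac{\gamma_k}{\gamma_i}\le0.14-0.3\sum_{j=i+1}^ks_j^2+\sum_{j=i}^{k-1}\big(2.2\mu^2\ell^2\beta_j^2-0.9\mu m\beta_j\big).\tag{3.10}$$

For Theorem 3.1, condition (3.1) implies $\mu\ell^2\beta_j\le m/6$. Each term of the last sum is then at most $-\eta_j$, which proves the claim.

For Theorem 3.2, we use the fact that a path of almost unit speed in a bounded set must keep turning. By (3.7) and Claim 2, $\langle u^j,x^j-x^{j+1}\rangle\ge0.98\beta_j$ for $i\le j\le k$. Summation by parts gives

$$\begin{aligned}0.98\sum_{j=i}^k\beta_j^2&\le\sum_{j=i+1}^k\langle\beta_ju^j-\beta_{j-1}u^{j-1},x^j-x^i\rangle-\beta_k\langle u^k,x^{k+1}-x^i\rangle\\&\le D\sum_{j=i+1}^k(\beta_js_j+\beta_{j-1}-\beta_j)+D\beta_k\\&\le\frac12\sum_{j=i}^k\beta_j^2+\frac{D^2}2\sum_{j=i+1}^ks_j^2+D\beta_i.\end{aligned}$$

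Since $\beta_i\le D/5$, it follows that

$$\sum_{j=i+1}^ks_j^2\ge\frac{0.96}{D^2}\sum_{j=i}^k\beta_j^2-0.4.$$

Also $2.2\mu^2\ell^2\le0.022/D^2$. The right-hand side of (3.10) is therefore at most $0.26-\sum_{j=i}^{k-1}\eta_j$, and $e^{0.26}<2$. $\square$

After an index that is not regular, the residual may jump. We show next that it comes back within nine steps.

**Claim 4** If $j$ is not regular, then $\gamma_i\le60600L\beta_j$ for some $i\in\{j+1,\dots,j+9\}$. Consequently, for all $k$,

$$\min_{k\le i\le k+9}\gamma_i\le2\gamma_0\exp\Big(-\sum_{l=0}^{k+8}\eta_l\Big)+121200L\max_{0\le j\le k}\Big\{\beta_j\exp\Big(-\sum_{l=j+9}^{k+8}\eta_l\Big)\Big\}.\tag{3.11}$$

*Proof* Suppose that $\gamma_i>60600L\beta_j$ for all nine indices $i$. They are then regular, and $\|a^j\|\le606L\beta_j\le0.01\gamma_i$. Monotonicity of $A$ gives

$$\langle u^i-c^i,y^i-y^j\rangle\ge-0.01\|y^i-y^j\|.$$

By Claims 1 and 2, this implies

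$$\langle v^i,y^i-y^j\rangle\ge-0.03\|y^i-y^j\|.$$

Put $X_i=\|x^i-y^j\|/\beta_j$ and $Y_i=\|y^i-y^j\|/\beta_j$. We have $x^i=y^i+\beta_iv^i$, $\|v^i\|=1$ and $0.9\le\beta_i/\beta_j\le1$. Hence

$$Y_i^2\le X_i^2-0.81+0.06Y_i.$$

If $X_i\le2$, then $Y_i\le3$, so $Y_i^2\le X_i^2-0.63$ and in fact $Y_i\le2$. By (3.7), $X_{i+1}\le Y_i+0.01$, and therefore

$$X_{i+1}^2\le X_i^2-0.5.$$

Since $X_{j+1}\le r_j\le2$, nine applications give $X_{j+10}^2<0$. This contradiction proves the first assertion.

To prove (3.11), we distinguish three cases.

- If some index in $\{k,\dots,k+9\}$ is not regular, the left-hand side is at most $600L\beta_k$. The term $j=k$ of the maximum covers this case.
- If all indices from $0$ to $k+9$ are regular, apply Claim 3 from $0$ to $k+9$.
- Otherwise, let $j<k$ be the last index before $k$ that is not regular. Take $i$ from the first assertion, and apply Claim 3 from $i$ to $k+9$. $\square$

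**Claim 5** The conclusions of Theorems 3.1 and 3.2 hold.

*Proof* Since $\beta_k\to0$ and $\sum_k\eta_k=\infty$, relations (2.3) and (3.11) give $R_k\to0$.

For the steps in Theorem 3.1(ii) and in Theorem 3.2, we have $\eta_l=1/(l+k_0)$ with $k_0\ge100$, and $(j+k_0)\beta_j$ is nondecreasing. Thus the first exponential in (3.11) is at most $k_0/(k+k_0)$, and for $j\le k$,

$$\beta_j\exp\Big(-\sum_{l=j+9}^{k+8}\eta_l\Big)\le\beta_j\frac{j+9+k_0}{k+9+k_0}\le1.09\beta_k.$$

Together with (2.3), this proves (3.2). We also record that

$$\|\hat y^k-x^k\|\le10\beta_k.\tag{3.12}$$

Consider now Theorem 3.1. By (3.12), a weak cluster point $\bar x$ of $\{x^k\}$ is also one of $\{\hat y^k\}$. Passing to the limit in (2.1), with the weak lower semicontinuity of $\varphi$, gives

$$\langle G(x),\bar x-x\rangle+\varphi(\bar x)-\varphi(x)\le0\quad\forall x\in C.$$

So $\bar x\in S$ by Lemma 2.3. As $\{x^k\}$ is bounded, it follows that $\limsup_k\langle F(x^*),x^*-x^k\rangle\le0$. By (3.4) and (3.5),

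$$d_{k+1}^2\le(1-2\mu m\beta_k)d_k^2+2\mu\beta_k\langle F(x^*),x^*-x^k\rangle+4\beta_k^2.\tag{3.13}$$

Lemma 2.4 gives $d_k\to0$. Since $\|y^k-x^k\|\le\beta_k$, part (i) follows.

In part (iii), relations (3.2) and (3.12) give

$$\langle F(x^*),x^*-x^k\rangle\le\|F(x^*)\|\operatorname{dist}(x^k,S)=O(k^{-q}).$$

Then (3.13) becomes $d_{k+1}^2\le(1-4/(k+k_0))d_k^2+O(k^{-1-q})$, and induction yields $d_k^2=O(k^{-q})$.

Finally, consider Theorem 3.2. By (2.1) and the convexity of $\varphi$, the first supremum in (3.3) is at most $(D/N)\sum_{k<N}R_k=O(1/\sqrt N)$. For $x\in S$, divide (3.4) by $\beta_k$, use the monotonicity of $F$, and sum. Since $1/\beta_k$ increases, we get

$$2\mu\sum_{k<N}\langle F(x),x^k-x\rangle\le\frac{D^2}{\beta_{N-1}}+4\sum_{k<N}\beta_k\le5D\sqrt N+16D\sqrt N.$$

By (3.12), replacing $x^k$ with $\hat y^k$ adds at most $0.2\sum_{k<N}\beta_k\le0.8D\sqrt N$ to the left-hand side. This proves (3.3).

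By Lemma 2.3 on $C$, every weak cluster point of $\{\bar y^N\}$ lies in $S$. By Lemma 2.3 on $S$, it solves $VIKF(F,f,C)$. $\square$

*Remark* The first inequality of (3.1) served only to ensure $\|c^k\|\le0.01$, which can be tested during the run. Whenever the test fails, one may restart from $x^0$ with $\mu$ halved and the products $\mu\beta_k$ unchanged. By Claim 1, only finitely many restarts occur, and the conclusions of Theorem 3.1 hold for the last run. So the method needs no constants other than $m$ and $\ell$.

We now return to iteration (1.1) for $C=\mathcal H$ and $\varphi=0$. It has no subproblem and no memory.

**Algorithm 2** (Iteration (1.1) with $\lambda_k\to0$)

**Step 0** Take $x^0\in\mathcal H$, $\mu>0$, numbers $\lambda_k\ge0$ with $\lambda_k\to0$, and steps $\beta_k>0$ with $\beta_k\to0$ and $\sum_k\beta_k=\infty$. Set $k=0$.

**Step 1** With the convention $0/0=0$, compute

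$$n^k=\frac{G(x^k)}{\max\{\lambda_k,\|G(x^k)\|\}},\qquad y^k=x^k-\beta_kn^k,\qquad x^{k+1}=y^k-\beta_k\mu F(y^k).$$

**Step 2** Increase $k$ by one and return to Step 1.

**Theorem 3.3** *Assume $(A_1)$–$(A_4)$ with $C=\mathcal H$, $\varphi=0$ and $m>0$, and consider Algorithm 2.*

(i) *If (3.1) holds with $\sigma=1/(8\kappa)$, then $\{x^k\}$ and $\{y^k\}$ converge strongly to $x^*$.*

(ii) *Let $F(x)=x$. For every $x^0$, the sequence $\{x^k\}$ converges strongly to $x^*=\Pr_S(0)$ if and only if $\mu\|x^*\|\le1$.*

*Proof* Put $G_k=G(x^k)$, $c^k=\mu F(x^k)$, $b^k=\mu F(y^k)$ and $d_k=\|x^k-x^*\|$. Since $\langle n^k,x^k-x^*\rangle\ge0$, we have

$$\begin{aligned}\|y^k-x^*\|^2&\le d_k^2+\beta_k^2,\\ d_{k+1}^2&=\|y^k-x^*\|^2-2\mu\beta_k\langle F(y^k),y^k-x^*\rangle+\beta_k^2\|b^k\|^2.\end{aligned}\tag{3.14}$$

We first make two observations, valid whenever $\{x^k\}$ is bounded.

First, by (3.5) and (3.14),

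$$d_{k+1}^2\le(1-2\mu m\beta_k)d_k^2+2\mu\beta_k\langle F(x^*),x^*-x^k\rangle+O(\beta_k^2).$$

By Lemma 2.4, strong convergence to $x^*$ follows once all weak cluster points of $\{x^k\}$ lie in $S$.

Second, put

$$V_k=\|G_k\|+\langle c^k,G_k\rangle,\qquad\Delta_k=G_{k+1}-G_k.$$

If $\|G_k\|>\lambda_k$, then $n^k$ is a unit vector, and

$$\|G_{k+1}\|\le\frac{\|G_{k+1}\|^2+\|G_k\|^2}{2\|G_k\|}=\|G_k\|+\langle n^k,\Delta_k\rangle+\frac{\|\Delta_k\|^2}{2\|G_k\|}.$$

Since $x^k-x^{k+1}=\beta_k(n^k+b^k)$, monotonicity of $G$ gives $\langle n^k+b^k,\Delta_k\rangle\le0$. Both $\Delta_k$ and $c^{k+1}-b^k$ are $O(\beta_k)$. Therefore, whenever $\|G_k\|>\lambda_k$,

$$V_{k+1}\le V_k-\|G_k\|\langle c^k-c^{k+1},n^k\rangle+O(\beta_k^2)\Big(1+\frac1{\|G_k\|}\Big).\tag{3.15}$$

(i) Take $\rho$ and $\bar\beta$ as in Claim 1. If $d_k\le\rho$, then $\|c^k\|\le\sigma$ and

$$\|b^k\|\le\sigma+\mu\ell\bar\beta\le2\sigma=\frac1{4\kappa}.$$

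Relations (3.5) and (3.14) then imply (3.6). By induction, these bounds hold for all $k$. In particular, $\frac34\|G_k\|\le V_k\le\frac54\|G_k\|$. When $n^k$ is a unit vector,

$$\langle c^k-c^{k+1},n^k\rangle\ge\mu\beta_k\|n^k+b^k\|\big(m\|n^k+b^k\|-\ell\|b^k\|\big)\ge\tfrac38\mu m\beta_k.$$

Fix $\delta>0$. For all large $k$, inequality (3.15) and $\Delta_k\to0$ give

$$V_{k+1}\le V_k-\tfrac14\mu m\delta\beta_k\ \text{ if }\|G_k\|\ge\delta,\qquad V_{k+1}\le2\delta\ \text{ if }\|G_k\|<\delta.$$

Since $V_k\ge0$ and $\sum_k\beta_k=\infty$, the second case must occur, and from then on $V_k\le2\delta$. Thus $G_k\to0$. By (2.1) and Lemma 2.3, all weak cluster points lie in $S$, which proves (i).

(ii) For large $k$, we have

$$\mu\|x^{k+1}\|\le(1-\mu\beta_k)\mu\|x^k\|+\mu\beta_k.$$

Hence $\limsup_k\mu\|x^k\|\le1$. This proves that $\{x^k\}$ is bounded and that the condition $\mu\|x^*\|\le1$ is necessary.

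Assume now that $\mu\|x^*\|\le1$. Here $c^k-c^{k+1}=\mu\beta_k(n^k+c^k)+O(\beta_k^2)$, so (3.15) becomes

$$V_{k+1}\le(1-\mu\beta_k)V_k+O(\beta_k^2)\big(1+1/\|G_k\|\big).$$

Fix $\delta>0$. For large $k$, we have $V_k\le3\|G_k\|$, and so $V_k\ge\delta$ implies $V_{k+1}\le V_k-\mu\delta\beta_k/2$. Since also $V_{k+1}-V_k\to0$, we obtain $\limsup_kV_k\le0$.

Let $B$ be the closed ball with center $0$ and radius $1/\mu$. For $x\in B$,

$$\mu\langle G(x),x^k-x\rangle\le\mu\langle G_k,x^k-x\rangle\le V_k.$$

By Lemma 2.3, every weak cluster point $\bar x$, which lies in $B$, solves the variational inequality for $G$ on $B$. Thus either $G(\bar x)=0$, or $\|\bar x\|=1/\mu$ and $G(\bar x)=-t\bar x$ with $t>0$. In the latter case, $\langle G(\bar x),\bar x-x^*\rangle\ge0$ gives $\|\bar x\|^2\le\langle\bar x,x^*\rangle$. As $\|x^*\|\le\|\bar x\|$, this forces $\bar x=x^*$, which contradicts $G(\bar x)\ne0$. So $\bar x\in S$, and the first observation completes the proof. $\square$

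## 4 Illustrative Examples

The following examples show why our methods depart from those of [1].

*Example 4.1* (The numbers $\lambda_k$ cannot stay away from zero) Let $C=\mathbb R$, $G(x)=x$ and $F(x)=x-1$, so that $x^*=0$. Run (1.1) with $\inf_k\lambda_k>0$, bounded steps satisfying $\sum_k\beta_k=\infty$, and any $\mu>0$. If $x^k\to0$, then

$$x^{k+1}-x^k=\beta_k(\mu+o(1)),$$

which is impossible. Thus [1, Theorem 3.2] fails as stated.

The summable upper-level steps $\xi_k\in(0,1)$ of [1, Algorithm 1] do not help. For $C=\mathbb R$, $f=0$, $F(x)=x$ and $\mu=1$, they give $x^k=x^0\prod_{j<k}(1-\xi_j)$. This has a nonzero limit whenever $x^0\ne0$, although $x^*=0$.

*Example 4.2* (Constraints must enter before normalization) Let

$$C=\mathbb R\times[0,\infty),\qquad G(x)=(x_1,1),\qquad F(x)=x-(1,0).$$

Again $x^*=0$. In (1.1) we now have $\gamma_k\ge1$, even for $\lambda_k=0$. If $x^k\to0$, the first coordinate leads to the same contradiction as in Example 4.1. For this reason Algorithm 1 normalizes an element of $G+\partial\varphi$, which includes the normal cone of $C$. Theorem 3.1 applies to this example.

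We close with three observations.

(a) Some restriction on the weight is unavoidable. In Algorithm 2, $\|n^k\|\le1$ and $\sum_k\beta_k=\infty$, so convergence to $x^*$ forces $\mu\|F(x^*)\|\le1$. By Theorem 3.3(ii), this bound is also sufficient for the minimum-norm problem. We do not know the exact threshold for general $F$.

(b) With $\lambda_k=0$, Algorithm 2 uses only the direction of $G$. Theorem 3.3 therefore also covers every mapping $\theta(x)G(x)$ in which $G$ satisfies $(A_2)$ and $\theta$ is an arbitrary positive function. Such mappings are pseudomonotone, and they need not be monotone or continuous.

(c) General pseudomonotone bifunctions, as considered in [1], are not covered. Our estimates use monotonicity between consecutive points, and we do not know whether pseudomonotonicity is enough.
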